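# Exact equilibria of large mean-field teams and games with noisy observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents whose states and private noisy observations are linear in their own state and in the empirical mean. Every action changes what the other agents learn, so the information structure is nonclassical. The noises are independent, the controls lie in a sufficiently large fixed ball, and the control cost is quadratic. The state costs are smooth, have bounded derivatives, and are convex in the agent's own state. We prove that if the solutions of the mean-field optimality system are nondegenerate, then for every large finite $N$ they correspond one to one to the exact equilibria among all randomized, history-dependent strategies. This holds both for person-by-person optima of the team and for Nash equilibria of the game. All these equilibria are pure and symmetric, and nondegeneracy is generic. With jointly convex costs, a large team has exactly one person-by-person optimum, and it is globally optimal. A large systemic risk game with noisy observation and smooth convex Lipschitz penalties has exactly one Nash equilibrium.

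## 1. Introduction

### 1.1 Notation

The horizon $T>0$ is fixed, and $\mathbb H=L^2(0,T;\mathbb R^k)$. The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean on vectors and refer to $L^2(0,T)$ on paths. The supremum norm of a path is $|\cdot|_\infty$, and $\top$ marks transposes and adjoints. We put $x^{(N)}=N^{-1}\sum_ix^i$ and
$$\mathcal E(\eta\cdot W)=\exp\Big(\int_0^T\langle\eta_t,dW_t\rangle-\tfrac12|\eta|^2\Big).$$
The constants $C,c_0>0$ may vary between formulas. They never depend on $N$ or on the strategies.

### 1.2 Motivation

Take the inter-bank model of Carmona et al. [6], without common noise. The reserve of bank $i$ follows
$$dx^i_t=\big(\bar a(x^{(N)}_t-x^i_t)+v^i_t\big)dt+c\,dw^i_t .$$
Suppose that the bank sees only a private indicator
$$dY^i_t=\big(fx^i_t+\bar fx^{(N)}_t\big)dt+d\tilde w^i_t .$$
Let $l_0,\phi_0$ be smooth convex penalties with bounded derivatives of every positive order, for example $\log\cosh$.

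**Problem (SR).** Determine all Nash equilibria when bank $i$ minimizes
$$\mathbb E\Big[\int_0^T\big(\tfrac12|v^i_t|^2+l_0(x^i_t-x^{(N)}_t)\big)dt+\phi_0(x^i_T-x^{(N)}_T)\Big].$$

Wang, Xiao and Xing [23] studied control problems in which $\mathbb Ex_t$ takes the place of $x^{(N)}_t$. They proposed games and systemic risk with noisy observation as further topics. Their method rests on a decomposition, which shows that the control does not affect the observation filtration.

For finite $N$ this fails, because each control enters the observations of all other agents. Agents can signal, and they can react to suspected deviations. We ask whether the mean-field optimality conditions nevertheless account for every exact solution of the finite problem.

### 1.3 Problem statement

For $i=1,\dots,N$, consider
$$dx^i_t=\big(a_tx^i_t+\bar a_tx^{(N)}_t+b_tv^i_t+\bar b_t\big)dt+c_tdw^i_t,\qquad x^i_0=\xi^i,\tag{1.1}$$
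$$dY^i_t=\big(f_tx^i_t+\bar f_tx^{(N)}_t+g_t\big)dt+d\tilde w^i_t,\qquad Y^i_0=0.\tag{1.2}$$
All dimensions are arbitrary. The $\xi^i$ have a common Gaussian law with mean $\mu_0$. They and the Brownian motions $w^i,\tilde w^i$ are mutually independent. Agent $i$ observes $Y^i$, chooses $v^i_t$ in $U=\{v\in\mathbb R^k:|v|\le R\}$, and incurs
$$J^i=\mathbb E\Big[\int_0^T\big(\tfrac12\langle B_tv^i_t,v^i_t\rangle+\langle G_t,v^i_t\rangle+l(t,x^i_t,x^{(N)}_t)\big)dt+\phi(x^i_T,x^{(N)}_T)\Big].\tag{1.3}$$

**Problem (P$_N$).** Fix $\lambda\in\{0,1\}$. Find all profiles at which no agent $i$ can lower the criterion $J^i+\lambda\sum_{j\ne i}J^j$ by changing her own strategy.

We call these profiles *equilibria*. For $\lambda=0$ they are the Nash equilibria of the game. For $\lambda=1$ they are the person-by-person optima of the team.

A recursive utility whose generator is linear in $(x^i,x^{(N)},y^i,v^i)$, and which enters the cost linearly as in [23, Section 5], only adds affine terms to (1.3). It is therefore included.

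### 1.4 Earlier work and contribution of this paper

Radner [15] showed that person-by-person optimality implies global optimality for sufficiently regular convex static teams. Ho and Chu [11] treated partially nested information. Witsenhausen's example [24] shows that this theory breaks down once agents can signal.

For large populations the available results are mostly asymptotic. They include approximate social optima [12], approximate equilibria under partial observation [18], and limit theorems for symmetric team policies [2,4,17]. The principle that a small, noisily monitored player is almost negligible appears in Fudenberg et al. [9].

Exact finite-population solutions are known in linear-quadratic models with exogenous information [22]. For endogenous signals, Babichenko [1] characterizes equilibria in a linear class by a fixed point. Under full observation, Nash equilibria can have random limits [14], and they can select one of several mean-field solutions [7]. To our knowledge, no earlier result determines the whole set of exact equilibria in a nonlinear model of the type (1.1)–(1.3).

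We work under (A1)–(A2) below, which exclude quadratic state costs. We take $R$ larger than a constant $R_0$ determined by the data, and $N$ sufficiently large. Our results are the following.

- If all mean-field solutions are nondegenerate, Problem (P$_N$) has exactly one equilibrium for each of them and no others. Each equilibrium is pure and symmetric (Theorem 3.1). No monotonicity, weak coupling or short horizon is assumed.
- For jointly convex costs, Radner's conclusion holds despite signaling (Corollary 4.1).
- Nondegeneracy holds for an open dense set of coefficients $G$ (Proposition 4.2).
- Problem (SR) has exactly one solution (Proposition 5.1).

The main difficulty is that strategies are merely measurable. An exact count needs convergence of second derivatives of the costs, with errors proportional to the deviation even when the deviation occurs only on a very rare event.

We use the decomposition of [3,23] and the wide-sense controls of [8]. The comparison with independent particles by Girsanov's theorem goes back to Sznitman [21]. Lemma A.1 combines the entropy estimate of Jabin and Wang [13] with the moving exponent of Gross [10]. Lemma A.2 uses a Lindeberg-type expansion. Our nondegeneracy condition is analogous to the stability of Briani and Cardaliaguet [5].

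Section 2 formulates the problem and states two preliminary results. Section 3 proves the main theorem. Section 4 treats the convex and generic cases, and Section 5 solves Problem (SR). Section 6 contains closing remarks, and the Appendix proves the preliminary results.

## 2. Problem formulation and preliminary

The following assumptions hold throughout.

**(A1)** The coefficients $a,\bar a,b,\bar b,c,f,\bar f,g,B,G$ are deterministic, measurable and bounded, and $B_t=B_t^\top\ge\nu I$ with $\nu>0$.

**(A2)** The functions $l(t,x,\bar x)$ and $\phi(x,\bar x)$ are measurable, smooth in $(x,\bar x)$, and convex in $x$. Each derivative of positive order in $(x,\bar x)$ is bounded, and so is $l(\cdot,0,0)$.

**Definition 2.1.** A *strategy* of agent $i$ is a filtered probability space carrying a Brownian motion $Y^i$ and a progressively measurable $U$-valued process $v^i$. Strategies with the same law of $(Y^i,v^i)$ are identified. A strategy is *pure* if $v^i$ is adapted to $Y^i$.

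The outcome of a profile is constructed as follows. Take the product of the agents' spaces with a space carrying all $(\xi^i,w^i)$, solve (1.1), and multiply the measure by $\prod_i\mathcal E((fx^i+\bar fx^{(N)}+g)\cdot Y^i)$. Given all $(\xi^i,w^i)$, the integrands are bounded. We therefore obtain a probability $P$ under which (1.2) holds. This definition includes all measurable feedback laws and private randomization. We use canonical spaces whenever conditional laws are needed.

We next decompose the system. Let $\Phi$ and $\bar\Phi$ be the operators sending a forcing term to the solution, started at zero, of the linear ODE with matrix $a$ and $a+\bar a$, respectively. Set
$$\dot e=(a+\bar a)e+\bar b,\quad e_0=\mu_0,\qquad dX^i=aX^idt+c\,dw^i,\quad X^i_0=\xi^i-\mu_0 .$$
With $\chi=X^{(N)}$, $u=v^{(N)}$ and $\mathcal T=\bar\Phi b$, we have
$$x^{(N)}=e+\chi+\bar\Phi\bar a\chi+\mathcal Tu,\qquad x^i=e+X^i+\Phi bv^i+\Phi\bar a(x^{(N)}-e).\tag{2.1}$$
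The operator $\mathcal T$ is compact from $\mathbb H$ to continuous paths. Agent $i$ can compute
$$Z^i=Y^i-\int_0^\cdot\big((f+\bar f)e+g+f\Phi bv^i\big)dt.\tag{2.2}$$
This process satisfies $dZ^i=(fX^i+\Xi u+\Xi'\chi)dt+d\tilde w^i$, where
$$\Xi=(\bar f+f\Phi\bar a)\mathcal T,\qquad \Xi'=(\bar f+f\Phi\bar a)(I+\bar\Phi\bar a).$$
Here $\Xi$ is a Volterra operator with bounded kernel. The term $\Xi u$ carries the signaling.

By Girsanov's theorem on the agent's own space, a strategy can equally be described as a pair $(Z^i,v^i)$ in which $Z^i$ is a Brownian motion. A further change of measure gives a law $Q$ under which the agents are independent and $W^i=Z^i-\int fX^idt$ is a Brownian motion independent of $X^i$. Then
$$P=\prod_i\mathcal E\big((\Xi u+\Xi'\chi)\cdot W^i\big)\,Q.\tag{2.3}$$
Let $\mathcal F_t$ be generated by the agents' filtrations and the whole paths $X^1,\dots,X^N$. Let $\mathcal A$ be the set of $U$-valued progressively measurable functionals of $Z$, modulo null sets.

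Let $\ell^i=\ell(X^i,v^i,u,\chi)$ be the random cost in (1.3), expressed through (2.1), minus its value at $v^i=u=0$. The expectation of the subtracted term does not depend on the strategies. The function $\ell$ has the following properties:

- It is bounded on bounded subsets of $\mathbb H^2$, together with all its derivatives in $(v,u)$, uniformly in $(X,\chi)$.
- It is Lipschitz in $\chi$ for $|\cdot|_\infty$, and it depends on $u$ only through $\mathcal Tu$.
- It satisfies $\ell_{vv}\ge\nu I$.

We omit the argument $\chi$ when it is zero.

For a single agent under $Q$, a square-integrable $Z$-adapted $v$ and $u\in\mathbb H$, put
$$\mathcal V(v,u)=\mathbb E\,\ell(X,v,u),\qquad\mathcal R(v)=\nabla_v\mathcal V(v,\mathbb Ev)+\lambda\nabla_u\mathcal V(v,\mathbb Ev).\tag{2.4}$$
Equivalently, $\mathcal R(v)_t=B_tv_t+G_t+b_t^\top\mathbb E[p_t|\mathcal F^Z_t]$, where
$$-dp_t=\big(a_t^\top p_t+l_x+\lambda\mathbb E[\bar a_t^\top p_t+l_{\bar x}]\big)dt-d(\text{martingale}),\qquad p_T=\phi_x+\lambda\mathbb E\phi_{\bar x},$$
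and the derivatives are evaluated at $(x_t,\mathbb Ex_t)$. Since $p$ is bounded, there is $R_0$ such that $|\mathcal R(v)_t-B_tv_t|\le\nu R_0$ for all $v$. **We fix $R>R_0$.**

**Definition 2.2.** A *mean-field solution* is a zero $v^*$ of $\mathcal R$. It is *nondegenerate* if the Gâteaux derivative $\mathcal R'(v^*)$ is injective on square-integrable $Z$-adapted processes.

For $\lambda=1$, the equation $\mathcal R(v)=0$ is the maximum principle of [23, Theorem 3.1]. For $\lambda=0$ it describes the mean-field game. Every solution satisfies $|v^*_t|\le R_0$.

**Proposition 2.1.** *For all large $N$, each agent has exactly one best response to any strategies of the others. It belongs to $\mathcal A$ and is pure.*

We now define the limit of an agent's criterion. Let $\rho_s=\int_s^T\Xi(t,s)^\top dW_t$, a Gaussian element of $\mathbb H$, and put
$$D(u)=\exp\big(\langle u,\rho\rangle-\tfrac12|\Xi u|^2\big),\qquad u\in\mathbb H.\tag{2.5}$$
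By the stochastic Fubini theorem, $D(u)=\mathcal E(\Xi u\cdot W)$ for every adapted $u$ with $|u|$ bounded. Formula (2.5) is smooth in $u$ for each fixed path of $W$.

Fix $u^*\in\mathbb H$ and let $\mathbb E^*$ be expectation under $Q^*=D(u^*)Q$. Let $\mathbb L^s$ be the space of $Z$-adapted processes with norm $\|\gamma\|_s=(\mathbb E^*|\gamma|^s)^{1/s}$. We call $\gamma$ *bounded* if $\|\gamma\|_\infty<\infty$. For a profile, $\|\alpha\|_s=\max_j\|\alpha^j\|_s$. On $\mathcal A$ the distances with $s<\infty$ are uniformly equivalent, for all choices of $s$ and $u^*$. We identify a strategy with the profile in which everyone uses it.

For a bounded profile $\alpha$ and $h\in\mathbb H$, let $\bar u(\alpha,h)$ solve
$$u=h+\frac1N\sum_j\mathbb E_Q[D(u)\alpha^j].\tag{2.6}$$
The average on the right has bounded derivatives of every order in $u$. Its derivative in a direction $h'$ has $L^2(0,t)$-norm at most $\|\alpha\|_\infty|\Xi h'|_{L^2(0,t)}$. Picard iteration and Gronwall's inequality therefore give a unique solution, causal and Lipschitz in $h$. They also give a bounded inverse for the linearized equation. Hence the solution is smooth in $h$ and along bounded directions of $\alpha$, with bounds independent of $N$.

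Put $\bar u(\alpha)=\bar u(\alpha,0)$ and
$$\bar C(\alpha,u)=\frac1N\sum_j\mathbb E_Q[D(u)\ell(X,\alpha^j,u)],\qquad\pi(\alpha)=\lambda\nabla_h\bar C(\alpha,\bar u(\alpha,h))\big|_{h=0}.\tag{2.7}$$
Differentiating (2.6) shows that $\pi(\alpha)$ is the unique solution of
$$\pi=\frac1N\sum_j\nabla_u\mathbb E_Q\big[D(u)\big(\lambda\ell(X,\alpha^j,u)+\langle\pi,\alpha^j\rangle\big)\big]\Big|_{u=\bar u(\alpha)}.\tag{2.8}$$
All dependence on $u$ here is through $\mathcal Tu$. By Hölder's inequality, for $s>1$ and uniformly bounded profiles,
$$\begin{gathered}|\bar u(\alpha)-\bar u(\beta)|\le C\|\alpha-\beta\|_s,\qquad|\langle\pi(\alpha),h\rangle|\le C|\mathcal Th|_\infty,\\ |\langle\pi(\alpha)-\pi(\beta),h\rangle|\le C\|\alpha-\beta\|_s|\mathcal Th|_\infty .\end{gathered}\tag{2.9}$$
In particular $(\mathcal T\bar u(\alpha),\pi(\alpha))$ stays in a fixed compact set. The limit criterion is
$$j(\gamma;u,\pi)=\mathbb E_Q\big[D(u)\big(\ell(X,\gamma,u)+\langle\pi,\gamma\rangle\big)\big],\qquad j(\gamma;\alpha)=j(\gamma;\bar u(\alpha),\pi(\alpha)).$$
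Differentiating (2.6) and (2.8) and using Hölder's inequality again, we see that the second derivatives of $j(\gamma;\alpha)$ in uniformly bounded directions are $\|\cdot\|_s$-Lipschitz in the base point, on bounded sets.

Formula (2.3) defines the finite-$N$ criteria for all bounded processes, whether or not they take values in $U$.

**Theorem 2.1.** *Let agent $i$ use $\gamma$ while the others use $\alpha$. After subtracting a term independent of $\gamma$, her criterion is a function $j^i_N(\gamma;\alpha)$ with the following properties.*

*(i) For each $M$, the difference $j^i_N-j$ and its derivatives of orders one and two tend to zero as $N\to\infty$. The convergence is uniform in $i$, and over base points and directions with $\|\cdot\|_\infty\le M$.*

*(ii) Let $s>1$ and $1\le r<2$. For large $N$, at all base points with components in $\mathcal A$ and in all bounded directions,*
$$|\partial_\gamma\partial_\alpha j^i_N[\zeta,\delta]|\le C\|\zeta\|_s\|\delta\|_s,\qquad|\partial^2_\gamma j^i_N[\zeta,\zeta']|\le C\big(\mathbb E^*|\zeta|^s|\zeta'|^s\big)^{1/s},\tag{2.10}$$
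$$\partial_\gamma^2j^i_N[\zeta,\zeta]\ge c_0\|\zeta\|_r^2.\tag{2.11}$$
*The same bounds hold for $j$.*

Proposition 2.1 and Theorem 2.1 are proved in the Appendix.

## 3. Solution of Problem (P$_N$)

### 3.1 Main result

Write $\gamma^u=\gamma(Z+\int_0^\cdot\Xi u\,dt)$. The strategy *associated with* a mean-field solution $v^*$ is the $\alpha^*\in\mathcal A$ defined by $(\alpha^*)^{\mathbb Ev^*}=v^*$.

**Theorem 3.1.** *Assume (A1), (A2) and $R>R_0$, and let $\lambda\in\{0,1\}$.*

*(i) Mean-field solutions exist. Given $\varepsilon>0$, for all large $N$ every equilibrium is pure and has all its components within $\varepsilon$ of one associated strategy.*

*(ii) If $v^*$ is nondegenerate, then $\alpha^*$ has a neighborhood in $\mathcal A$ such that, for all large $N$, exactly one equilibrium has all its components there. This equilibrium is symmetric and tends to $\alpha^*$ as $N\to\infty$.*

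*(iii) If every mean-field solution is nondegenerate, their number $m$ is finite, and for all large $N$ Problem (P$_N$) has exactly $m$ equilibria. If moreover $\lambda=1$, then $\sum_iJ^i$ attains its infimum over all profiles, necessarily at one of these equilibria.*

### 3.2 Best responses

Let $1<r<2$. For $\alpha\in\mathcal A^N$, let $\mathsf B^i_N(\alpha)$ be the best response of agent $i$. Let $\Gamma(u,\pi)$ minimize $j(\cdot;u,\pi)$ over $\mathcal A$, and put $\mathsf B(\alpha)=\Gamma(\bar u(\alpha),\pi(\alpha))$.

Adding the variational inequalities of two minimizers and using strong convexity gives, on bounded sets,
$$\|\Gamma(u,\pi)-\Gamma(u',\pi')\|_r\le C\big(|\mathcal T(u-u')|_\infty+|\pi-\pi'|\big).\tag{3.1}$$
By (2.9), $\mathsf B$ is Lipschitz, and its values lie in a compact set independent of $N$. Theorem 2.1(i) and strong convexity give
$$\sup_{i,\ \alpha\in\mathcal A^N}\|\mathsf B^i_N(\alpha)-\mathsf B(\alpha)\|_r\longrightarrow0.\tag{3.2}$$

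**Lemma 3.1.** *Let $\alpha\in\mathcal A$, $u=\bar u(\alpha)$, $\pi=\pi(\alpha)$, $\beta=\mathsf B(\alpha)$ and $v=\beta^u$. If $\varepsilon=\|\beta-\alpha\|_r$ is small enough, then*
$$|u-\mathbb Ev|+|\pi-\lambda\nabla_u\mathcal V(v,\mathbb Ev)|+\|\mathcal R(v)\|_{L^2(Q)}\le C\varepsilon.\tag{3.3}$$
*The map $v^*\mapsto\alpha^*$ is a bijection from the mean-field solutions onto the fixed points of $\mathsf B$ in $\mathcal A$.*

**Proof.** The Cameron–Martin formula gives $j(\gamma;u,\pi)=\mathcal V(\gamma^u,u)+\langle\pi,\mathbb E\gamma^u\rangle$. Thus $v$ minimizes $\mathcal V(\cdot,u)+\langle\pi,\mathbb E\,\cdot\,\rangle$ over $\mathcal A$. Since $u=\mathbb E\alpha^u$, we have $|u-\mathbb Ev|\le C\varepsilon$.

If $\lambda=0$, then $\pi=0$. If $\lambda=1$, replace $\alpha$ by $\beta$ on the right of (2.8). Tested against $h$, the error is at most $C\varepsilon|\mathcal Th|_\infty\le C\varepsilon|h|_{L^1}$. The part of the gradient that falls on $D(u)$ is now the gradient at $u'=u$ of
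$$u'\mapsto\mathcal V(\beta^{u'},u)+\langle\pi,\mathbb E\beta^{u'}\rangle .$$
It vanishes, because $u'=u$ is a minimum. Hence $|\pi-\lambda\nabla_u\mathcal V(v,u)|_\infty\le C\varepsilon$.

It follows that $\nabla_v\mathcal V(v,u)+\pi=\mathcal R(v)+O(\varepsilon)$ uniformly in $(t,\omega)$. Testing the pointwise variational inequality for $v$ with $0\in U$ gives $|v_t|\le R_0+C\varepsilon<R$. The constraint is therefore inactive and the gradient vanishes. This proves (3.3). With $\varepsilon=0$, it shows that every fixed point is associated with a mean-field solution.

Conversely, let $\mathcal R(v^*)=0$, $u^*=\mathbb Ev^*$ and $\pi^*=\lambda\nabla_u\mathcal V(v^*,u^*)$. Then $\bar u(\alpha^*)=u^*$, and $\alpha^*=\Gamma(u^*,\pi^*)$ by convexity. The same minimum argument shows that $\pi^*$ solves (2.8), so $\mathsf B(\alpha^*)=\alpha^*$. Finally, $v^*=(\alpha^*)^{\bar u(\alpha^*)}$ is determined by $\alpha^*$. $\square$

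Fix a mean-field solution $v^*$, and use $u^*=\mathbb Ev^*$ in the norms. At $(\alpha^*;\alpha^*)$ we have
$$\partial_\gamma^2j[\zeta,\zeta']=\mathbb E^*\langle\zeta,H\zeta'\rangle,\qquad\partial_\gamma\partial_\alpha j[\zeta,\delta]=\mathbb E^*\langle\zeta,K\delta^{(N)}\rangle,$$
where
$$H=\mathcal O\ell_{vv},\qquad K\delta=\mathcal O\big[(\ell_v+\pi^*)\langle\dot u,\rho-\Xi^\top\Xi u^*\rangle+\ell_{vu}\dot u+\dot\pi\big].$$
Here $\mathcal O$ is the optional projection on the filtration of $Z$ under $Q^*$, and $\dot u,\dot\pi$ are the derivatives of $\bar u,\pi$ in the direction $\delta$.

Stein's inequality [20] states that $\mathcal O$ is bounded on $L^s(Q^*;\mathbb H)$ for $1<s<\infty$. Its norm is at most one at $s=2$, so by interpolation it is at most $1+o(1)$ as $s\to2$. For small $\kappa>0$ we have $\|I-\kappa\ell_{vv}\|\le1-\kappa\nu$ pathwise. A Neumann series therefore inverts $H$ on $\mathbb L^q$ for some $q>2$.

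Fix such a $q$, and choose $r<2$ with $1/r+1/q<1$. By (2.9), the map $\delta\mapsto(\mathcal T\dot u,\dot\pi)$ is compact on $\mathbb L^r$. Hence
$$L=-H^{-1}K:\mathbb L^r\to\mathbb L^q\quad\text{is compact.}$$
Consequently, for progressive sets $E$,
$$\|1_EL\|_{r\to q}+\|L1_E\|_{r\to q}\to0\quad\text{as }(dt\otimes Q^*)(E)\to0.\tag{3.4}$$

Below, $o(1)$ tends to zero as $N\to\infty$ and $\varrho\to0$, uniformly in everything else.

**Lemma 3.2.** *Let $\alpha,\beta\in\mathcal A^N$ lie within $\varrho$ of $\alpha^*$ in $\|\cdot\|_r$, and put $\delta=\beta-\alpha$. Then*
$$\|\mathsf B^i_N(\beta)-\mathsf B^i_N(\alpha)-L\delta^{(N)}\|_r\le o(1)\|\delta\|_r.$$
*The same holds for $\mathsf B$, with $o(1)\to0$ as $\varrho\to0$.*

**Proof.** Put $\gamma_0=\mathsf B^i_N(\alpha)$, $\gamma_1=\mathsf B^i_N(\beta)$, $\Delta=\gamma_1-\gamma_0$ and $d=\|\delta\|_r$. By (3.2), both $\gamma_0$ and $\gamma_1$ are within $o(1)$ of $\alpha^*$. Let $H_N$ and $K_N$ be the forms $\partial^2_\gamma j^i_N$ and $\partial_\gamma\partial_\alpha j^i_N$, averaged over the segment from $(\gamma_0;\alpha)$ to $(\gamma_1;\beta)$. We extend them by continuity, using (2.10). We claim that
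$$\begin{aligned}|H_N[\zeta,\zeta']-\mathbb E^*\langle\zeta,H\zeta'\rangle|&\le o(1)\|\zeta\|_r\|\zeta'\|_q,\\ |K_N[\zeta,\delta]-\mathbb E^*\langle\zeta,K\delta^{(N)}\rangle|&\le o(1)\|\zeta\|_r\|\delta\|_r.\end{aligned}\tag{3.5}$$

To see this, normalize the directions, and stop each component when its $L^2(0,t)$-norm reaches $M$. For the stopped directions, the differences are $o(1)$ by Theorem 2.1(i) and the continuity of the second derivatives of $j$. Choose $r_1<r$ and $q_1<q$ with $1/r_1+1/q_1<1$. The discarded parts have norms at most $M^{1-r/r_1}$ in $\mathbb L^{r_1}$, or $M^{1-q/q_1}$ in $\mathbb L^{q_1}$. By (2.10), their contribution is uniformly small for large $M$. This proves (3.5).

The functional $\mathcal G[\zeta]=H_N[\zeta,\Delta]+K_N[\zeta,\delta]$ is the difference of the gradients at the two minimizers, so $\mathcal G[\Delta]\le0$. With (2.10) and (2.11), this gives $\|\Delta\|_r\le Cd$. Hence $|\mathcal G[\zeta]|\le Cd\|\zeta\|_q$.

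Let $E$ be the set of $(t,\omega)$ where $|\gamma_{0,t}|$ or $|\gamma_{1,t}|$ exceeds $(R+R_0)/2$. Its measure is $o(1)$. Off $E$ variations of both signs are allowed, so $\mathcal G[\zeta]=\mathcal G[1_E\zeta]$. Take $\zeta=L\delta^{(N)}$. Then (3.4) gives $|\mathcal G[\zeta]|\le o(1)d^2$. For $\eta=\Delta-\zeta$ we obtain
$$H_N[\eta,\eta]+\big(H_N[\eta,\zeta]+K_N[\eta,\delta]\big)=\mathcal G[\eta]\le o(1)d^2.$$
Since $H\zeta+K\delta^{(N)}=0$, the bracket is $o(1)d^2$ by (3.5). Now (2.11) gives $\|\eta\|_r\le o(1)d$. The argument for $\mathsf B$ is the same, with $j$ in place of $j^i_N$. $\square$

**Lemma 3.3.** *If $v^*$ is nondegenerate, then $I-L$ is invertible on $\mathbb L^r$.*

**Proof.** We first show that, for $v$ near $v^*$ in $L^2(Q)$,
$$\|v-v^*\|_{L^2(Q)}\le C\|\mathcal R(v)\|_{L^2(Q)}.\tag{3.6}$$
Otherwise there are $v_n\to v^*$ whose normalized differences $d_n$ from $v^*$ satisfy $A_nd_n\to0$, where $A_n$ is the average of $\mathcal R'$ over $[v^*,v_n]$. By dominated convergence, $A_n^\top\to\mathcal R'(v^*)^\top$ strongly. Every weak limit of $d_n$ thus lies in the kernel of $\mathcal R'(v^*)$ and is zero. Hence $\mathcal T\mathbb Ed_n\to0$. But (2.4) gives $\mathbb E\langle A_nd_n,d_n\rangle\ge\nu-C|\mathcal T\mathbb Ed_n|_\infty$, a contradiction.

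Since $L$ is compact, it remains to prove injectivity. Let $L\delta=\delta$, and let $\Pi$ be the pointwise projection onto $U$. Since $|\alpha_t^*|\le R_0<R$, dominated convergence gives
$$\alpha_\varepsilon:=\Pi(\alpha^*+\varepsilon\delta)=\alpha^*+\varepsilon\delta+o(\varepsilon)\quad\text{in }\mathbb L^r.$$
Lemma 3.2 yields $\mathsf B(\alpha_\varepsilon)=\alpha_\varepsilon+o(\varepsilon)$.

Let $v_\varepsilon$ be the control attached to $\alpha_\varepsilon$ in Lemma 3.1. It minimizes a strongly convex functional whose parameters tend to $(u^*,\pi^*)$, so it tends to $v^*$. By (3.3) and (3.6), $v_\varepsilon=v^*+o(\varepsilon)$. Using (3.3) again, $\bar u(\alpha_\varepsilon)=u^*+o(\varepsilon)$ and $\pi(\alpha_\varepsilon)=\pi^*+o(\varepsilon)$. Then (3.1) gives $\mathsf B(\alpha_\varepsilon)=\alpha^*+o(\varepsilon)$, so $\delta=0$. $\square$

### 3.3 Proof of Theorem 3.1

By Proposition 2.1, the equilibria are pure and are exactly the fixed points of $\mathsf B_N=(\mathsf B^i_N)_i$ in $\mathcal A^N$.

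*Step 1: Location of the equilibria.* Schauder's theorem gives a fixed point of $\mathsf B$, and hence a mean-field solution.

Suppose that $N_n\to\infty$ and $\|\alpha_n-\mathsf B_{N_n}(\alpha_n)\|_r\to0$. By (3.2), $\max_i\|\alpha^i_n-\mathsf B(\alpha_n)\|_r\to0$. Along a subsequence, $\mathsf B(\alpha_n)$ converges. All components of $\alpha_n$ converge to the same limit, uniformly in $i$. This limit is a fixed point because $\mathsf B$ is Lipschitz.

Thus, for each $\varepsilon>0$, there is $\varepsilon'>0$ with the following property. For large $N$, every profile with $\|\alpha-\mathsf B_N(\alpha)\|_r\le\varepsilon'$ lies within $\varepsilon$ of an associated strategy. This proves (i).

*Step 2: Local existence and uniqueness.* Define $\mathbf L$ on $(\mathbb L^r)^N$ by $(\mathbf L\alpha)^i=L\alpha^{(N)}$. By Lemma 3.3,
$$\big((I-\mathbf L)^{-1}\alpha\big)^i=\alpha^i+L(I-L)^{-1}\alpha^{(N)},$$
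so this inverse is bounded uniformly in $N$. On the ball $\|\alpha-\alpha^*\|_r\le\varrho$ of $(\mathbb L^r)^N$, consider
$$\mathcal N(\alpha)=(I-\mathbf L)^{-1}\big(\mathsf B_N(\Pi\alpha)-\mathbf L\alpha\big).$$
Its fixed points satisfy $\alpha=\mathsf B_N(\Pi\alpha)$, so they are precisely the equilibria in the ball.

For $\alpha,\beta$ in the ball, the process $\Pi\beta^j-\Pi\alpha^j-(\beta^j-\alpha^j)$ is pointwise at most $2|\beta_t^j-\alpha_t^j|$ in size. It vanishes outside a set of measure $o(1)$. Lemma 3.2 and (3.4) therefore show that $\mathcal N$ has Lipschitz constant $o(1)$.

Fix $\varrho$ so that this constant is at most $1/2$ for all large $N$. By (3.2), $\|\mathcal N(\alpha^*)-\alpha^*\|_r\to0$. Hence $\mathcal N$ maps the ball into itself and has a unique fixed point $\alpha_N$, which tends to $\alpha^*$. Permuting the agents gives another fixed point in the ball, so $\alpha_N$ is symmetric. This proves (ii). The contraction also gives
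$$\|\alpha-\alpha_N\|_r\le C\|\alpha-\mathsf B_N(\alpha)\|_r\tag{3.7}$$
for all $\alpha\in\mathcal A^N$ in the ball.

*Step 3: Counting.* The fixed points of $\mathsf B$ form a compact set. By Lemmas 3.2 and 3.3 they are isolated, so there are finitely many. Choose disjoint balls in Step 2. By Step 1 they contain all equilibria for large $N$, and each contains exactly one.

Finally let $\lambda=1$, and fix a large $N$. Replacing the strategies one at a time by best responses shows that the infimum of $\sum_iJ^i$ can be taken over $\mathcal A^N$. Along a minimizing sequence, (2.11) forces $\|\alpha-\mathsf B_N(\alpha)\|_r\to0$. By Step 1 and (3.7), a subsequence converges to one of the $m$ equilibria. The cost is continuous by (2.3), so this equilibrium attains the infimum. $\square$

## 4. Convex and generic cases of Problem (P$_N$)

The convexity in the next result is the one used in the verification theorem [23, Theorem 3.2].

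**Corollary 4.1.** *Assume (A1), (A2) and $R>R_0$. Let $l$ and $\phi$ be jointly convex in $(x,\bar x)$. For all large $N$, the team has exactly one person-by-person optimal profile. It is pure and symmetric, and it is the unique global minimizer of $\sum_iJ^i$.*

**Proof.** For $\lambda=1$, $\mathcal R$ is the gradient of the strongly convex functional $v\mapsto\mathcal V(v,\mathbb Ev)$. It has exactly one zero, and $\mathcal R'\ge\nu I$. Apply Theorem 3.1(iii). $\square$

**Proposition 4.2.** *Fix $\lambda$ and all data except $G$, subject to (A1)–(A2). For $G$ in an open dense subset of $L^\infty(0,T;\mathbb R^k)$, every mean-field solution is nondegenerate.*

**Proof.** Let $\mathcal R_0$ correspond to $G=0$. For $u\in L^\infty$, let $\tilde v(u)$ minimize $\mathcal V(u+\tilde v,u)$ over centered square-integrable adapted $\tilde v$. Then
$$\Psi(u):=\mathcal R_0(u+\tilde v(u))=Bu+b^\top\mathbb Ep$$
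is deterministic. The mean-field solutions correspond to the solutions of $\Psi(u)=-G$. Splitting the linearized equation into its mean and centered parts shows that such a solution is nondegenerate exactly when $\Psi'(u)$ is injective.

Both $\tilde v$ and $\mathbb Ep$ depend on $u$ only through $\mathcal Tu$. The equation defining $\tilde v$ has a bounded, strongly continuous Gâteaux derivative, which is coercive in $\tilde v$. Taking difference quotients shows that $\tilde v$ and $\mathbb Ep$ have strongly continuous derivatives as functions of the path $\mathcal Tu$. Since $\mathcal T$ is compact, their derivatives in $u$ are compact and norm continuous. Thus $\Psi$ is a $C^1$ Fredholm map of index zero on $L^\infty$.

The paths $\mathbb Ep$ are uniformly bounded and uniformly Lipschitz. Hence $\Psi-B$ has relatively compact range, and $\Psi$ is proper. By Smale's theorem [19], the regular values of a proper $C^1$ Fredholm map of index zero are open and dense. Properness replaces separability here, since each fiber is covered by finitely many charts. $\square$

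## 5. Solution to Problem (SR)

**Proposition 5.1.** *Let the controls in Problem (SR) be bounded by a fixed $R>R_0$. For all large $N$ there is exactly one Nash equilibrium among all strategies of Definition 2.1. It is pure and symmetric.*

**Proof.** Write $v=u+\tilde v$ with $u=\mathbb Ev$. In the mean-field problem, $x-\mathbb Ex=X+\Phi\tilde v$. Hence $\mathcal R(v)=u+\nabla F(\tilde v)$, where
$$F(\tilde v)=\mathbb E\Big[\tfrac12|\tilde v|^2+\int_0^Tl_0\big((X+\Phi\tilde v)_t\big)dt+\phi_0\big((X+\Phi\tilde v)_T\big)\Big]$$
is strongly convex. The centered part of $\mathcal R(v)=0$ says that $\tilde v$ minimizes $F$ over centered processes. This determines $\tilde v$, and the mean part then determines $u$. The same splitting shows that the linearized equation has only the zero solution. Theorem 3.1(iii) applies with $m=1$. $\square$

Two scalar examples illustrate the count when $m>1$. In both, $T=b=B=1$ and $a=\bar a=\bar b=G=l=\mu_0=0$, while $f$ and $\bar f$ are arbitrary.

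**Example 5.1.** For the team with $\phi=2\cos\bar x$, we have $\mathcal R(v)=v-2\sin\int_0^1\mathbb Ev_tdt$. Its zeros are the three simple roots of $v=2\sin v$. For large $N$ there are exactly three person-by-person optima. One of them tends to $v=0$, which is not even a local minimum of the mean-field cost.

**Example 5.2.** For the game with $c=\xi^i=0$ and $\phi=\log\cosh(x-3\bar x)$, the mean-field solutions are the three simple roots of $v=\tanh2v$. For large $N$ there are exactly three Nash equilibria. Monitoring the average creates no further ones.

## 6. Concluding remarks

Under (A1)–(A2) and nondegeneracy, the mean-field optimality system lists the exact equilibria of every sufficiently large population with bounded controls. In the convex case it also identifies the unique global optimum of a team with nonclassical information.

Three limitations remain. (1) The threshold for $N$ depends on the data and on $R$, and it is not explicit. (2) The proof of Proposition 2.1 uses bounded controls and Lipschitz state costs. Quadratic state costs and recursive utilities depending on $z$ are not covered. (3) Independence of the agents' noises is used throughout, so common noise and public signals need other arguments.

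## Appendix

We prove two lemmas on interacting particles, and then Proposition 2.1 and Theorem 2.1.

Let $n\le N$, and let $(W^j,v^j)_{j\le n}$ be independent pairs under a measure $Q_0$. Each $W^j$ is a Brownian motion in a filtration to which $v^j$ is adapted, and $|v^j|\le M$. Let $\rho^j$ and $D^j$ be given by (2.5). For a deterministic $h\in\mathbb H$ with $|h|\le M$, put
$$u=h+\frac1N\sum_jv^j,\qquad P^h=\prod_jD^j(u)\,Q_0.$$
As in (2.6), let $\hat u$ solve $\hat u=h+N^{-1}\sum_j\mathbb E_{Q_0}[D^j(\hat u)v^j]$. Then $\bar P=\prod_jD^j(\hat u)\,Q_0$ is a product measure, and
$$u-\hat u=\frac1N\sum_j(v^j-\bar{\mathbb E}v^j).$$
The constants in the two lemmas depend only on $M$, $T$, the dimensions, the order of differentiation and the bound on the kernel of $\Xi$.

**Lemma A.1.** *There is $\sigma>1$ such that $\bar{\mathbb E}(dP^h/d\bar P)^\sigma\le C$. Consequently, if $\psi^j$ is a Hilbert-valued function of the $j$-th pair, bounded by $M$, then*
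$$\mathbb E^h\Big|\sum_j(\psi^j-\bar{\mathbb E}\psi^j)\Big|^2\le CN.$$
*In particular $\mathbb E^h|u-\hat u|^2\le C/N$.*

**Proof.** The density process $\Lambda_t$ is a stochastic exponential whose integrand has squared norm $\vartheta_t=n|\Xi(u-\hat u)_t|^2$. Hoeffding's inequality gives $\bar{\mathbb E}e^{c_0\vartheta_t}\le2$. Let
$$\dot\sigma_t=-\frac{\sigma_t^2(\sigma_t-1)}{2c_0},\qquad\sigma_0=2,$$
so that $1<\sigma_t\le2$. The inequality $yz\le y\log y+e^z$ bounds the drift of $\Lambda_t^{\sigma_t}$:
$$\Lambda_t^{\sigma_t}\Big(\dot\sigma_t\log\Lambda_t+\tfrac12\sigma_t(\sigma_t-1)\vartheta_t\Big)\le c_0^{-1}e^{c_0\vartheta_t}.$$
Localization and Fatou's lemma prove the first claim, with $\sigma=\sigma_T$. Under $\bar P$, each moment of $N^{-1/2}\sum_j(\psi^j-\bar{\mathbb E}\psi^j)$ is bounded uniformly in $N$. Hölder's inequality finishes the proof. $\square$

**Lemma A.2.** *Suppose that $h$ and the $v^j$ are polynomials of degree at most two in $\theta\in[-1,1]^3$, bounded by $M$ there. Let $F(\theta,u)$ be deterministic and smooth. Then every derivative of order $m$ of $\theta\mapsto\mathbb E^hF(\theta,u)$ is bounded by $C\|F\|_{C^{3m}}$, where the norm is taken over $|u|\le4M$.*

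**Proof.** Under $\bar P$, the variables
$$V^j=\big(v^j-\bar{\mathbb E}v^j,\ \rho^j-\Xi^\top\Xi\hat u\big)\in\mathbb H^2$$
are independent and centered, for every $\theta$. Put $S=(S_1,S_2)=N^{-1/2}\sum_jV^j$. By (2.5),
$$\frac{dP^h}{d\bar P}=e^{\mathfrak q(S)},\qquad\mathfrak q(S)=\langle S_1,S_2\rangle-\frac n{2N}|\Xi S_1|^2.$$
Thus $\mathbb E^hF=\bar{\mathbb E}\,\Psi(\theta,S)$, where $\Psi(\theta,S)=F(\theta,\hat u(\theta)+N^{-1/2}S_1)e^{\mathfrak q(S)}$.

Give each particle its own parameter $\theta_j$ and a weight $\tau_j\in[0,1]$:
$$\mathsf F=\mathbb E_{Q_0}\Big[\prod_jD^j(\hat u(\theta_j))\ \Psi\Big(\theta_0,N^{-1/2}\sum_j\tau_jV^j(\theta_j)\Big)\Big].$$
This function is smooth, since $S_1$ is bounded and the $\rho^j$ are Gaussian. The required derivative is a sum of partial derivatives of $\mathsf F$ at $\theta_0=\dots=\theta_n=\theta$ and $\tau_j=1$. For one such term, let $A$ be the set of indices $j\ge1$ whose parameter is differentiated. At most $CN^{m'}$ terms have $|A|=m'$. It is therefore enough to bound each term by $CN^{-|A|}\|F\|_{C^{3m}}$.

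Expand $\mathsf F$ in $\tau_j$ about zero, for each $j\in A$. The constant term does not depend on $\theta_j$. The linear term vanishes identically, because $V^j(\theta_j)$ is centered and independent of the other particles. After differentiation in $\theta_j$, only the remainder
$$\int_0^1(1-\tau_j)\,\partial_{\tau_j}^2\mathsf F\,d\tau_j$$
survives. Each $\partial^2_{\tau_j}$ supplies a factor $N^{-1}$. What remains is bounded by $\|F\|_{C^{3m}}$ times the $\bar P$-expectation of $e^{\mathfrak q(S^\tau)}$ multiplied by a polynomial in $|S|$ and the $|V^j|$, $j\in A$. Here
$$S^\tau=S-N^{-1/2}\sum_{j\in A}(1-\tau_j)V^j .$$
The first components of the $V^j$ are bounded and $|S_1|\le C\sqrt N$, so
$$\mathfrak q(S^\tau)\le\mathfrak q(S)+C\Big(1+|S_2|+\sum_{j\in A}|V^j|\Big).$$
The variable $S_2$ and the second components of the $V^j$ are Gaussian with bounded second moments, and $S_1$ has bounded moments of every order. Hölder's inequality and Lemma A.1 bound the expectation by a constant. $\square$

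To apply the lemmas, put
$$\hat Q=\prod_j\mathcal E(\Xi'\chi\cdot W^j)\,Q,\qquad\hat W^j=W^j-\int_0^\cdot\Xi'\chi\,dt,$$
and define $\hat\rho^j,\hat D^j$ from $\hat W^j$. Given $X^1,\dots,X^N$, the agents are independent under $\hat Q$, and the $\hat W^j$ are Brownian motions. Moreover,
$$P=\prod_j\hat D^j(u)\,\hat Q.\tag{A.1}$$
Since $\sqrt N\chi$ has a fixed Gaussian law, for each $C$ and all large $N$,
$$\mathbb E\exp(C|\chi|_\infty^2)\le2.\tag{A.2}$$

**Proof of Proposition 2.1.** Fix the other agents' strategies and a filtered space for agent $i$, with reference Brownian motion $Z$. Let $v$ be an adapted $U$-valued control and $\kappa$ a uniformly bounded adapted process. Let $\mathcal J(v,\kappa)$ be her criterion when she uses $v$ and the process (2.2) is $Z+\int\kappa\,dt$. This amounts to subtracting $\kappa$ from the $i$-th integrand in (2.3). Write $\mathcal C=\ell^i+\lambda\sum_{j\ne i}\ell^j$. Expectations are under the resulting law $P$.

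*Step 1: Conditional variance.* We claim that
$$\operatorname{Var}(\mathcal C\,|\,\mathcal F_t)\le CN\quad\text{a.s.}\tag{A.3}$$
Absorb $\kappa$ into the $i$-th factor of $\hat Q$, and condition on $\mathcal F_t$. The agents remain independent under the reference law, and their past controls are deterministic. Lemma A.1 applies with $1_{[t,T]}\Xi$ in place of $\Xi$. Replacing $u$ by $\hat u$ changes $\mathcal C$ by at most $CN|u-\hat u|$, and leaves a sum of bounded functions of single agents. This proves (A.3).

Let $\mathcal M_t=\mathbb E[\mathcal C|\mathcal F_t]$. Let $S,S'$ be continuous square-integrable martingales starting at zero, and put $\bar S_t=\sup_{s\le t}S_s^2$. Integration by parts, (A.3) and Doob's inequality give the Fefferman-type bound
$$\mathbb E\int_0^TS_t^2\,d\langle\mathcal M\rangle_t\le\mathbb E\int_0^T\mathbb E\big[\langle\mathcal M\rangle_T-\langle\mathcal M\rangle_t\,\big|\,\mathcal F_t\big]d\bar S_t\le CN\,\mathbb ES_T^2.$$
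Since $SS'-\langle S,S'\rangle=\int S\,dS'+\int S'dS$, the Kunita–Watanabe inequality yields
$$\big|\mathbb E\big[\mathcal C\,(S_TS'_T-\langle S,S'\rangle_T)\big]\big|\le C\sqrt N\,\|S_T\|_{L^2}\|S'_T\|_{L^2}.\tag{A.4}$$

*Step 2: Convexity.* The derivatives of the log-density in a direction $\Delta$ of $v$ and a direction $\kappa'$ of $\kappa$ are the terminal values of
$$S=\frac1N\sum_j\int\langle\Xi\Delta,d\tilde w^j\rangle,\qquad S'=-\int\langle\kappa',d\tilde w^i\rangle.$$
Therefore
$$\begin{aligned}\partial_v^2\mathcal J[\Delta,\Delta]&=\mathbb E\big[\mathcal C''[\Delta,\Delta]+2\,\mathcal C'[\Delta]S_T+\mathcal C\,(S_T^2-\langle S\rangle_T)\big],\\ \partial_v\partial_\kappa\mathcal J[\Delta,\kappa']&=\mathbb E\big[\mathcal C'[\Delta]S'_T+\mathcal C\,(S_TS'_T-\langle S,S'\rangle_T)\big].\end{aligned}$$
Pathwise, $\mathcal C''[\Delta,\Delta]\ge(\nu-C/N)|\Delta|^2$, $|\mathcal C'[\Delta]|\le C|\Delta|$ and $\langle S\rangle_T\le C|\Delta|^2/N$. With (A.4) we obtain, for large $N$,
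$$\partial_v^2\mathcal J[\Delta,\Delta]\ge\frac\nu2\,\mathbb E|\Delta|^2,\qquad|\partial_v\partial_\kappa\mathcal J[\Delta,\kappa']|\le C\big(\mathbb E|\Delta|^2\,\mathbb E|\kappa'|^2\big)^{1/2}.\tag{A.5}$$

Take $\kappa=0$. Multiplying $P$ by $\mathcal E(-(\Xi(u-u^*)+\Xi'\chi)\cdot\tilde w^i)$ gives $Z$ its $Q^*$-law. By (A.2), each moment of this density is bounded for large $N$. Hölder's inequality gives, for $Z$-adapted $\Delta$ and $r<2$,
$$\mathbb E|\Delta|^2\ge c_0\|\Delta\|_r^2.\tag{A.6}$$
By (A.5) and (A.6), minimizing sequences in $\mathcal A$ are Cauchy. They converge to a minimizer $\gamma\in\mathcal A$.

By (2.5), we can integrate out all variables other than $(Z,v)$ and write $\mathcal J(v,0)=\mathbb E_0\mathsf K(Z,v)$. Here $\mathbb E_0$ is the agent's reference expectation, and $\mathsf K$ is smooth in $v$. For any control $v$ on her space, $\hat v=\mathbb E_0[v|Z]$ lies in $\mathcal A$, because $Z$ is a Brownian motion in her filtration. The gradient of $\mathsf K$ at $\gamma$ is a function of $Z$, so
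$$\partial_v\mathcal J(\gamma,0)[v-\gamma]=\partial_v\mathcal J(\gamma,0)[\hat v-\gamma]\ge0.$$
By (A.5), $\gamma$ is the unique best response among all strategies.

*Step 3: Purity.* Regard (2.2), with $v=\gamma(Z)$, as an equation for $Z$ driven by $Y$. By the Yamada–Watanabe theorem [16, Chapter IX], pathwise uniqueness implies that every solution is adapted to $Y$.

Let $Z,Z'$ be two solutions on one filtered space, equal on $[0,t_0]$. Change the measure so that $Z$ is a Brownian motion, and put
$$\kappa=1_{[0,t_0+\varepsilon]}\,f\Phi b\big(\gamma(Z)-\gamma(Z')\big),\qquad\Delta=\gamma\Big(Z+\int_0^\cdot\kappa\,dt\Big)-\gamma(Z).$$
Up to time $t_0+\varepsilon$ we have $Z+\int\kappa\,dt=Z'$. Hence $|\kappa|\le C\varepsilon|\Delta|$ pathwise.

By Step 2, $\gamma(Z)$ minimizes $\mathcal J(\cdot,0)$, and $\gamma(Z)+\Delta$ minimizes $\mathcal J(\cdot,\kappa)$. Subtract the two variational inequalities and integrate (A.5) along the joining segment. With $\mathbb E_s$ denoting expectation at the point $s$ of this segment, we get
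$$\Big(\frac\nu2-C\varepsilon\Big)\int_0^1\mathbb E_s|\Delta|^2ds\le0.$$
For a small fixed $\varepsilon$ this forces $\Delta=0$, so $Z=Z'$ on $[0,t_0+\varepsilon]$. Finitely many steps cover $[0,T]$. $\square$

**Proof of Theorem 2.1.** Give agent $i$ a variable weight $\tau\in[-1,1]$, so that
$$u=\tau\gamma+\frac1N\sum_{k\ne i}\alpha^k.$$
Put $I_N(\tau)=\mathbb E\ell^i$ and $\bar I_N(\tau)=N^{-1}\sum_{k\ne i}\mathbb E\ell^k$. Since $\bar I_N(0)$ does not depend on $\gamma$, we may take
$$j^i_N=I_N(1/N)+\lambda\int_0^1\bar I_N'(s/N)\,ds.\tag{A.7}$$

*Step 1: Uniform smoothness.* Let $\mathcal I$ be a set of at most three agents, containing $i$ and $k$. In (A.1), condition on all $X^j$ and on the paths of the agents in $\mathcal I$. Their contribution $h$ to $u$ is then deterministic, and
$$\mathbb E\ell^k=\mathbb E_{\hat Q}\,\mathbb E^h\Big[\ell(X^k,v^k,u,\chi)\prod_{j\in\mathcal I}\hat D^j(u)\Big].\tag{A.8}$$
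On bounded sets, each derivative of the bracket in $(v^k,u)$ is bounded by
$$\Theta=C\exp\Big(C\sum_{j\in\mathcal I}|\hat\rho^j|\Big),$$
and $\Theta$ has bounded moments of every order.

Move $(\gamma,\alpha)$ along two bounded directions, with parameters $\theta_1,\theta_2$. By Lemma A.2, all derivatives of $I_N$ and $\bar I_N$ in $(\tau,\theta_1,\theta_2)$ are bounded uniformly in $N$.

*Step 2: Convergence.* Put $u_\tau=\bar u(\alpha,\tau\gamma)$, an adapted functional of $Z^i$. Omit the $i$-th factor of (2.3) for the moment. Then $(X^1,\dots,X^N,Z^i)$ has its $Q$-law. Given these variables, the other agents have law $P^h$ with $h=\tau\gamma$. By Lemma A.1, $u-\hat u$ is $O(N^{-1/2})$ in $L^2$.

Insert $u_\tau$ into the equation for $\hat u$, and compare with (2.6). The discrepancy has three parts:

- A term $O(|\chi|_\infty)$ comes from the drift $\Xi'\chi$.
- A term $O(1/N)$ comes from the missing index $i$.
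- The rest is an average of bounded functions of the separate $X^k$, $k\ne i$. Given $Z^i$, these are independent and centered.

Each part is $O(N^{-1/2})$ in $L^2$. Lipschitz dependence on $h$ gives the same bound for $\hat u-u_\tau$. Applying Lemma A.1 and the same three comparisons to the costs gives
$$\frac1N\sum_{k\ne i}\ell^k=\bar C(\alpha,u_\tau)+O(N^{-1/2})\quad\text{in }L^2.$$

The omitted factor is bounded in $L^2$ by (A.2). By (2.5), its difference from $D(u_\tau)$ tends to zero in probability. Hence $I_N-I\to0$ and $\bar I_N-\bar I\to0$ uniformly, where
$$I(\tau)=\mathbb E_Q[D(u_\tau)\ell(X,\gamma,u_\tau)],\qquad\bar I(\tau)=\mathbb E_Q[D(u_\tau)\bar C(\alpha,u_\tau)].$$
These functions also have uniformly bounded derivatives in $(\tau,\theta_1,\theta_2)$. By Step 1 and the Arzelà–Ascoli theorem, all derivatives of the differences tend to zero uniformly.

Since $u_\tau$ is adapted and bounded, $\mathbb E_QD(u_\tau)=1$ for all $\tau$. As $u_0$ is deterministic, differentiating $D(u_\tau)$ contributes nothing to $\bar I'(0)$. Thus (2.7) gives
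$$I(0)+\lambda\bar I'(0)=j(\gamma;\alpha).$$
Together with (A.7), this proves (i).

*Step 3: The bounds.* Set $\tau=1/N$. Apply Lemma A.2 with the parameters moving $(v^k,h)$ along unit vectors of $\mathbb H^2$. It shows that the inner expectation in (A.8) has Hessian bounded by $\Theta$ in these variables.

For $j\ne i$, take $\mathcal I=\{i,j,k\}$. Each control enters $h$ with weight $1/N$. The mixed derivative of $\mathbb E\ell^k$ in a direction $\zeta$ of agent $i$ and a direction $\delta^j$ of agent $j$ is therefore at most
$$\mathbb E_{\hat Q}\big[\Theta\,|\zeta(Z^i)|\,|\delta^j(Z^j)|\big]\times\begin{cases}C/N,&k\in\{i,j\},\\ C/N^2,&\text{otherwise.}\end{cases}$$
By (A.2), the $\hat Q$-law of $(Z^i,Z^j)$ has a density with respect to $Q^*\otimes Q^*$, each moment of which is bounded for large $N$. Hölder's inequality and independence bound the expectation by $C\|\zeta\|_s\|\delta^j\|_s$. Summing over $k$ and $j$ gives the first bound in (2.10).

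For the second bound, take $\mathcal I=\{i,k\}$. The corresponding factors are $C$ for $k=i$ and $C/N^2$ otherwise, and Hölder's inequality applies as before. Inequality (2.11) follows from (A.5) and (A.6). For $j$, all three bounds follow from its definition, (2.9) and Hölder's inequality. $\square$
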